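# On the Scalability of the Multipreconditioned Conjugate Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bridson and Greif conjectured that their multipreconditioned conjugate gradient method (MPCG), without truncation and with one preconditioner per subdomain of fixed size, solves the Poisson problem on an $n\times n$ grid in $O(\log n)$ iterations, although it has no coarse space. We settle this question in exact arithmetic for the five-point Dirichlet problem with $m\times m$ subdomains, $m\ge3$. For almost every right-hand side the energy norm of the error decreases, after $4m-3$ steps, at a rate independent of $n$. This implies the conjectured bound for the residual. For certain exceptional right-hand sides the iteration count is at least proportional to $n$. We also prove bounds for general positive definite matrices and all right-hand sides. If a downdate of rank at most $k$ of each preconditioner, keeping it semidefinite, gives a sum with preconditioned condition number $K$, then MPCG halves the error every $O((k+1)\sqrt K)$ steps, however many preconditioners there are. This order is optimal. Two further bounds compare MPCG with two-level methods, in terms of how evenly the residual is spread over the subdomains.

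**Key words.** conjugate gradients, multipreconditioning, domain decomposition, scalability, coarse spaces

**AMS subject classifications.** 65F10, 65N55

## 1. Introduction.

A basic rule of domain decomposition is that subdomain solves alone do not scale. For the Poisson problem on an $n\times n$ grid, cut into subdomains of fixed size, the iteration count of the preconditioned conjugate gradient method (PCG) grows in proportion to $n$. The standard cure is to add a coarse space [17].

Bridson and Greif [3] reported an apparent exception. Their method, MPCG, keeps each subdomain solve as a separate search direction and minimizes the energy norm of the error over all directions generated so far. For $n=25,50,100$ it took 19, 22, and 24 iterations, against 39, 70, and 126 for PCG. They conjectured that the count for the untruncated method is $O(\log n)$. No estimate based on the condition number of the summed preconditioner can explain such behavior.

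Our main result, Theorem 3.5, is that on this problem, with equal square subdomains of side $m\ge3$, the unmodified algorithm is scalable for almost every right-hand side. After $4m-3$ steps its search space contains the constant vector of every subdomain outside a boundary layer of bounded width. From then on the convergence rate is independent of $n$. The restriction on the right-hand side is necessary (Proposition 3.6). If the subdomain matrices are given generic interface shifts, which may be arbitrarily small, then for any symmetric positive definite (SPD) matrix and almost every right-hand side the iteration count is at most one plus the size of the largest subdomain interface (Theorem 2.4).

We then ask what multiple preconditioners achieve for *every* right-hand side. If each of $N$ preconditioners is too large by a term of rank $k$, their sum can have $Nk$ outlying eigenvalues, and the classical PCG bound [1] pays for each of them. Theorem 4.1 shows that MPCG pays only a factor of order $k+1$. Theorems 4.3 and 4.4 treat problems for which a suitable coarse space exists but is not supplied. They bound a weighted iteration count, in which the weight of a step measures how evenly its residual is distributed.

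Multipreconditioning has been developed for GMRES [11] and for substructuring [10], and the enlarged Krylov methods of [12] are closely related. Spillane [15] derived tests that certify the contraction of an adaptive MPCG step after it has been taken.

Gander and Rave [9] identified MPCG with online enrichment in localized model reduction. The a priori rates known there either assume a good initial coarse space [6] or deteriorate as subdomains are added [4]. One-level methods can be scalable on chains of subdomains that all touch a Dirichlet boundary [7], but the square is not such a case. We know of no earlier proof that MPCG is scalable where the summed preconditioner is not. A result in a similar spirit is that block CG with random starting vectors competes with Nyström preconditioning [5].

Several of our tools are borrowed: the Fourier analysis of iterative methods [2], the decay of inverses of band matrices [8], Nemirovski's use of sums of orthogonal gradients [14], and a determinant argument from least squares estimation [13].

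Section 2 collects properties of MPCG and proves the finite termination result. Section 3 treats the Poisson problem, and section 4 treats arbitrary right-hand sides. Examples follow in section 5 and conclusions in section 6.

Throughout, arithmetic is exact, $A$ is SPD, $u=A^{-1}b$, and $x_0=0$. We write $\|v\|_B^2=v^TBv$ for semidefinite $B$, and
$$e_t=u-x_t,\qquad r_t=Ae_t,\qquad E_t=\|e_t\|_A^2 .$$
The preconditioners $H_1,\dots,H_N$ (the inverse preconditioners of [3]) are symmetric positive semidefinite, and $H=\sum_sH_s$ is definite.

## 2. MPCG and subdomain solves.

The iterate $x_t$ of full MPCG minimizes $\|u-x\|_A$ over
$$V_t=\operatorname{span}\{H_sr_j:\ 1\le s\le N,\ 0\le j<t\}.$$
Linearly dependent directions are discarded, as suggested in [3, section 3.3]. Multiplying any $H_s$ by a positive number does not change the iterates.

### 2.1. Orthogonality properties.

Since $r_t\perp V_t$, we have, as in [3],
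$$r_i^TH_sr_j=0,\qquad \|x_j-x_i\|_A^2=E_i-E_j,\qquad r_j^Te_i=E_j\qquad(i<j).\tag{2.1}$$
The first relation holds for each preconditioner separately. It limits how often the residual can be concentrated in a few directions.

**LEMMA 2.1.** *If $0\preceq F\preceq H_s$ and $\operatorname{rank}F\le k$, then $\sum_t\|r_t\|_F^2/\|r_t\|_{H_s}^2\le k$, where $0/0=0$.*

*Proof.* Write $F=H_s^{1/2}CH_s^{1/2}$ with $0\preceq C\preceq I$ and $\operatorname{rank}C\le k$. The vectors $H_s^{1/2}r_t$ are orthogonal, so the sum is at most $\operatorname{tr}C$. ∎

### 2.2. Generic data.

A statement holds for *generic* parameters if it holds outside the zero set of a nonzero polynomial. It then holds on an open dense set, and with probability one under any distribution that has a density. We call $s$ *active* at step $t$ if $H_sr_t\ne0$.

**LEMMA 2.2.** *Let $b$ and the $H_s$ depend rationally on parameters that range over an open set. There is a generic set of parameters on which the set of active pairs $(s,t)$ is constant. In particular, a pair that is active on some nonempty open set is active generically.*

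*Proof.* Suppose that $r_0,\dots,r_{t-1}$ generically agree with rational functions. Among the vectors $H_sr_j$, $j<t$, choose a maximal set that is independent over the field of rational functions. Away from the zeros of one minor and of finitely many denominators, it is a basis of $V_t$. Thus $x_t$ and $r_t$ are generically rational, and each $H_sr_t$ is generically zero or generically nonzero. Only finitely many steps matter, because $\dim V_t$ grows as long as $r_t\ne0$. ∎

### 2.3. Finite termination.

Partition the unknowns into disjoint subdomains $\Omega_s$. Let $v_s$ denote the restriction of a vector to $\Omega_s$, and $A_s$ the corresponding diagonal block of $A$. Let $\Gamma_s\subset\Omega_s$ consist of the unknowns coupled to other subdomains, and put $I_s=\Omega_s\setminus\Gamma_s$.

Suppose that $H_s$ applies the inverse of an SPD matrix $M_s$ on $\Omega_s$ and is zero elsewhere. Then
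$$V_t=\bigoplus_sV_t^s,\qquad V_t^s=M_s^{-1}\operatorname{span}\{r_{0,s},\dots,r_{t-1,s}\}.$$
By (2.1), $\dim V_t^s$ is the number of steps before $t$ at which $s$ is active.

For now take $M_s=A_s+D_s$, where $D_s\succeq0$ is diagonal and supported on $\Gamma_s$. Exact subdomain solves correspond to $D_s=0$. Define
$$\mathcal H_s(b)=\{v\in\mathbb R^{\Omega_s}:\ (A_sv)|_{I_s}\text{ is a multiple of }b|_{I_s}\}.$$
Its dimension $k_s$ is $|\Gamma_s|+1$ if $b|_{I_s}\neq0$, and $|\Gamma_s|$ otherwise.

**LEMMA 2.3.** *The space $\mathcal H_s(b)$ contains $u_s$ and every $V_t^s$.*

*Proof.* For any $x$, the vectors $Ax$, $A_sx_s$, and $M_sx_s$ agree on $I_s$. This gives the claim for $u_s$. If $x_{t,s}\in\mathcal H_s(b)$, then $r_t|_{I_s}$ is a multiple of $b|_{I_s}$, so $M_s^{-1}r_{t,s}\in\mathcal H_s(b)$. Induction completes the proof. ∎

Each subdomain is therefore active at most $k_s$ times. This does not bound the iteration count independently of $N$, since subdomains may be active at different times. Ruling that out is the main difficulty. It is easiest when the shifts are free parameters.

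**THEOREM 2.4.** *Let $A$ be any SPD matrix, with any partition. For a generic choice of $b$ and of positive diagonal entries of the $D_s$ on $\Gamma_s$, MPCG finds the exact solution in at most $1+\max_s|\Gamma_s|$ steps.*

*Proof.* We find parameters, with all entries of $b$ nonzero, for which $\dim V_t^s=\min(t,k_s)$ for all $s$ and $t$. These dimensions are maximal, so by induction the spaces vary continuously near such parameters and the property is open. Lemmas 2.2 and 2.3 then give the result.

For each $s$, make a list consisting of the set $I_s$, if it is nonempty, followed by the unknowns of $\Gamma_s$ one at a time. Let $C_t^s$ be the union of the first $t$ items. Let $\bar r_t$ be the residual of the Galerkin solution among the vectors supported on $\bigcup_sC_t^s$. It vanishes on that set, and its other entries are nonzero linear functions of $b$. Fix $b$ so that none of these entries vanishes, for any $t$.

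Take $D_s=\operatorname{diag}(\tau,\tau^2,\dots)$ on $\Gamma_s$ and let $\tau\to\infty$. We claim that
$$V_t^s\to F_t^s:=\{v\in\mathcal H_s(b):\ \operatorname{supp}v\subset C_t^s\},\qquad r_t\to\bar r_t .$$
Here $\dim F_t^s=\min(t,k_s)$. The first limit implies the second, because $\bigoplus_sF_t^s$ contains the Galerkin solution that defines $\bar r_t$.

Assume the claim through step $t$. If $t\ge k_s$, then $V_{t+1}^s=\mathcal H_s(b)$ for large $\tau$, so let $t<k_s$. The local residuals lie in the span of the vectors $f_1,\dots,f_{k_s}$ associated with the list, namely $b|_{I_s}$ (if present) and the unit vectors of $\Gamma_s$. In this basis $[r_{0,s}|\dots|r_{t,s}]$ tends to a lower trapezoidal matrix with nonzero diagonal. Its column space thus has a basis consisting of an identity block above a bounded block.

Let $\Delta$ be the identity on $I_s$ and $D_s$ on $\Gamma_s$. Since $\Delta^{-1}$ scales successive $f_i$ by successively smaller powers of $\tau$, the image of this column space under $\Delta^{-1}$ tends to $\operatorname{span}\{f_1,\dots,f_{t+1}\}$. Finally, with $A_s$ partitioned according to $I_s$ and $\Gamma_s$,
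$$M_s^{-1}\Delta\ \to\ \begin{bmatrix}A_{II}&A_{I\Gamma}\\0&I\end{bmatrix}^{-1},$$
which maps that span onto $F_{t+1}^s$. ∎

The shifts in Theorem 2.4 can be arbitrarily small, but the theorem says nothing about $D_s=0$. That case is the subject of the conjecture, and it needs a different argument.

## 3. The Poisson problem.

Let $A$ be the five-point Dirichlet Laplacian, with diagonal entries 4, on an $n\times n$ grid. Let $n=pm$ with $m\ge3$, and use exact solves on the $p^2$ subdomains of size $m\times m$. Every diagonal block is then the same matrix $M$. An interior subdomain has $|\Gamma_s|=4m-4$. In this section
$$k=4m-3,\qquad q=4m-6 .$$

We will construct, for each subdomain far from the boundary, an open set of right-hand sides that keep it active for the first $k$ steps. These right-hand sides are close to sums of two waves. The first wave supplies $q$ active steps. The second is much weaker and supplies the remaining three.

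### 3.1. Waves.

Index the subdomains by $s=(i,j)\in\mathbb Z^2$. For $\theta=(z,w)$ with $zw\ne0$, write $\theta^s=z^iw^j$. Let $J$ be the $m\times m$ matrix whose only nonzero entry is a 1 in position $(m,1)$. If $x_s=\theta^sv$, then away from the boundary $(Ax)_s=\theta^sA(\theta)v$, where
$$A(\theta)=M-B(\theta),\qquad B(\theta)=(zJ+z^{-1}J^T)\otimes I+I\otimes(wJ+w^{-1}J^T).$$

**LEMMA 3.1.** *The matrix $B(\theta)$ has rank $q$. For generic real $\theta$, the matrix $B(\theta)M^{-1}$ has $q$ distinct nonzero eigenvalues.*

*Proof.* The matrix $zJ+z^{-1}J^T$ is diagonalizable, with eigenvalues $1$, $-1$, and $0$, the last of multiplicity $m-2$. Hence $B(\theta)$ has nullity $(m-2)^2+2$ and rank $q$.

The polynomial $\det(M-\mu B(\theta))$ has degree at most $q$ in $\mu$. The degree equals $q$ when $|z|=|w|=1$, since $B(\theta)$ is then Hermitian. We must show that its discriminant does not vanish identically. Let $P(\mu,z)$ be this polynomial at $w=\sqrt{-1}$. By Gauss's lemma it suffices to show that $P$ has no repeated factor in $\mathbb C[\mu,z,z^{-1}]$.

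The terms of $P$ with the highest and lowest powers of $z$ are $\pm\mu^mz^{m}$ and $\pm\mu^mz^{-m}$. Indeed, $z^m$ arises only by choosing all $m$ entries $-\mu z$ and no entry $-\mu z^{-1}$. The complementary minor is then block triangular with diagonal blocks $-I$. The case of $z^{-m}$ is the same.

For each of the $m$ solutions of $\xi^m=\sqrt{-1}$, the equation $\zeta+\zeta^{-1}=4-\xi-\xi^{-1}$ has two positive roots. These $2m$ roots are distinct, because no two of the $\xi$ are conjugate. The grid function $\zeta^a\xi^{a'}$ is annihilated by the five-point stencil, so $P(1,\zeta^m)=0$. Thus $P(1,\cdot)$ has $2m$ distinct nonzero roots, and all of them are simple.

Now let $F^2$ divide $P$. The coefficients of the highest and lowest powers of $z$ in $F$ divide $\mu^m$, so they do not vanish at $\mu=1$. If these powers differed, $P(1,\cdot)$ would have a multiple nonzero root. Hence $F$ is a monomial in $z$ and $\mu$. Since $P(0,z)=\det M\ne0$, it is a unit. ∎

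On a single wave MPCG reduces to the following *cell iteration* in $\mathbb R^{m^2}$. Given a subspace $\mathcal K_0$ and a vector $\rho_0\perp\mathcal K_0$, set
$$\mathcal K_{t+1}=\mathcal K_t+\operatorname{span}\{M^{-1}\rho_t\},\qquad \rho_{t+1}\in\rho_t+A(\theta)\mathcal K_{t+1},\qquad\rho_{t+1}\perp\mathcal K_{t+1}.$$
The dimension grows by one whenever $\rho_t\ne0$. The iteration is well defined if the symmetric part of $A(\theta)$ is positive definite. This holds for real parameters near
$$\theta_0=(-1,1)\qquad\text{and}\qquad\varphi_0=(-1,-1),$$
because $A(\theta_0)$ and $A(\varphi_0)$ are Laplacians with an antiperiodic direction.

Put $\mathcal K(\theta)=M^{-1}\operatorname{range}B(\theta)$. By Lemma 3.1 this space depends continuously on $\theta$. Let $\mathbf 1$ be the vector of ones in $\mathbb R^{m^2}$.

**LEMMA 3.2.** *There is a vector $\sigma_0\perp\mathcal K(\theta_0)$ such that the cell iteration with parameter $\varphi_0$, started from $\mathcal K(\theta_0)$ and $\sigma_0$, has nonzero residuals $\sigma_0,\sigma_1,\sigma_2$, and*
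$$\mathbf 1\notin\mathcal U:=\mathcal K(\theta_0)+M^{-1}\operatorname{span}\{\sigma_0,\sigma_1\}.$$

*Proof.* Let $a_\pm=(1,0,\dots,0,\pm1)^T$ and $c_\pm=a_\pm\otimes a_\pm$. Let $\mathcal I$ be the space of vectors that vanish on the boundary nodes of the subdomain. The matrix $B(\theta_0)$ is symmetric with null space $\mathcal Z=\mathcal I\oplus\operatorname{span}\{c_+,c_-\}$, so $\mathcal K(\theta_0)$ is the $M$-orthogonal complement of $\mathcal Z$. Let $\mathcal H$ be the $M$-orthogonal complement of $\mathcal I$. It contains $\mathcal K(\theta_0)$, $c_\pm$, and $\mathbf 1$.

We have $A(\varphi_0)=M+B_1$, where $B_1=B((1,1))$. Eliminating $\mathcal K(\theta_0)$ turns the cell iteration into PCG on $\mathcal Z$, preconditioned by the form $\|v\|_M^2$, for the Schur complement form
$$S(v)=\min_{y\in\mathcal K(\theta_0)}(v+y)^T(M+B_1)(v+y).$$
Since $B_1$ annihilates $\mathcal I$, every nonzero $g\in\mathcal I$ is an eigenvector of this pencil with eigenvalue 1. The two coordinate reflections of the square commute with $M$ and $B_1$ and preserve $\mathcal K(\theta_0)$. Under both, $c_+$ is even and $c_-$ is odd. Hence $c_\pm$ are also eigenvectors, with eigenvalues $\lambda_\pm$, say.

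From $B_1c_-=-2c_-$ we get $\lambda_-<1$. The minimizer $v=c_++y$ for $c_+$ is a nonzero element of $\mathcal H$, so it does not vanish on the boundary nodes. It is even, so $v^TB_1v$ is the sum of its squared values along the four sides, which is positive. Since also $\|v\|_M\ge\|c_+\|_M$, we get $\lambda_+>1$.

Take $\sigma_0=M(g+c_++c_-)$. Three distinct eigenvalues are involved, so $\sigma_0,\sigma_1,\sigma_2$ are nonzero, and
$$M^{-1}\operatorname{span}\{\sigma_0,\sigma_1\}=\operatorname{span}\{g+c_++c_-,\ g+\lambda_+c_++\lambda_-c_-\}.$$
This plane does not contain $c_+$. The vector $\mathbf 1\in\mathcal H$ is even and $\mathbf 1^TMc_+=8$, so its $M$-orthogonal projection onto $\mathcal Z$ is a nonzero multiple of $c_+$. Thus $\mathbf 1\notin\mathcal U$. ∎

### 3.2. Locality.

The minimization in MPCG couples all subdomains, including those near the boundary, where the iterates do not look like waves. The next lemma shows that this coupling decays exponentially as long as the local spaces stay away from the constants.

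For $v\in\mathbb R^{m^2}$, let $\mathcal D(v)$ be the sum of the squared differences of $v$ over the grid edges inside the subdomain. Let $|s|$ be the maximum norm of $s$, and $\Lambda_R=\{s:|s|\le R\}$.

**LEMMA 3.3.** *For each $C_0\ge1$ there are $\gamma\in(0,1)$ and $C_1$ with the following property. Suppose that $\Lambda_{R+1}$ lies in the grid. For $s\in\Lambda_R$, let $U^s$ be a subspace on which $\|v\|^2\le C_0\mathcal D(v)$, and let $\Pi_s$ be the orthogonal projector onto it. If $y_s\in U^s$ for all $s\in\Lambda_R$, then for these $s$*
$$\|y_s\|\le C_1\Big(\max_{s'\in\Lambda_R}\|\Pi_{s'}(Ay)_{s'}\|+\gamma^{R-|s|}\max_{s'\in\Lambda_{R+1}}\|y_{s'}\|\Big).$$

*Proof.* We argue as in [8]. The compression $G$ of $A$ to $\bigoplus_{s\in\Lambda_R}U^s$ has its spectrum in $[1/C_0,8]$ and couples only neighboring subdomains. Put $\gamma^2=1-1/(8C_0)$. The series $G^{-1}=\frac18\sum_{j\ge0}(I-G/8)^j$ shows that the $(s,s')$ block of $G^{-1}$ has norm at most $C_0\gamma^{2|s-s'|}$.

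The vector $G(y|_{\Lambda_R})$ has blocks $\Pi_{s'}(Ay)_{s'}$, except for additional terms at $|s'|=R$ of norm at most $4\max_{\Lambda_{R+1}}\|y_{s''}\|$. Apply $G^{-1}$ and sum over $s'$, using $\gamma^{2|s-s'|}\le\gamma^{R-|s|}\gamma^{|s-s'|}$ for the additional terms. ∎

### 3.3. Scalability.

Define the *depth* of a subdomain as the largest $L$ such that the box $\Lambda_L$ centered on it lies in the grid.

**PROPOSITION 3.4.** *There is an integer $L_0=L_0(m)\ge1$ such that, on any grid, each subdomain of depth at least $L_0$ is active at steps $0,\dots,k-1$ for a nonempty open set of right-hand sides.*

*Proof.* By Lemma 3.2, $\mathcal D$ is positive definite on $\mathcal U$. Fix $C_0\ge1$ and an open neighborhood $\mathcal N$ of $\mathcal U$, among the subspaces of dimension $q+2$, on whose members $\|v\|^2\le C_0\mathcal D(v)$. This fixes $\gamma$ in Lemma 3.3. Let $\eta\in(0,\frac12)$ be a small number, subject to conditions below that depend only on $m$.

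*The first wave.* Choose a real $\theta$ within $\eta$ of $\theta_0$ that satisfies Lemma 3.1. The matrix $T=A(\theta)M^{-1}=I-B(\theta)M^{-1}$ leaves $\operatorname{range}B(\theta)$ invariant. On that space it has $q$ distinct eigenvalues, none equal to 1, and therefore a real cyclic vector $\beta$.

Run the cell iteration from $\mathcal K_0=\{0\}$ and $\rho_0=\beta$. Then $\rho_t=\psi_t(T)\beta$, where $\deg\psi_t\le t$ and $\psi_t(0)=1$. Hence $\rho_0,\dots,\rho_{q-1}$ are nonzero and $\mathcal K_q=\mathcal K(\theta)$. The vector $\rho_q$ lies in $M\mathcal K_q$ and is orthogonal to $\mathcal K_q$, so $\rho_q=0$. It follows that the roots of $\psi_q$ are the $q$ eigenvalues above, and $\psi_q(1)\ne0$. For $1\le t\le q$ write
$$Z_t=M^{-1}[\rho_0|\dots|\rho_{t-1}],\qquad\rho_t=\beta-A(\theta)Z_t\alpha_t,\qquad Z_t^T\rho_t=0.\tag{3.1}$$

*The second wave.* Given $\varphi$ and $\beta'$, put $\rho_0'=\beta'$. For $1\le t\le q$ let $Z_t'=M^{-1}[\rho'_0|\dots|\rho'_{t-1}]$, and define $\alpha_t'$ and $\rho_t'$ by
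$$\rho_t'=\beta'-A(\varphi)(Z_t'\alpha_t+Z_t\alpha_t'),\qquad Z_t^T\rho_t'+(Z_t')^T\rho_t=0.\tag{3.2}$$
These equations have a unique solution when $\varphi=\theta$ and when $\varphi$ is near $\varphi_0$. The map $Q(\varphi):\beta'\mapsto\rho_q'$ is linear, depends rationally on $\varphi$, and takes values in $\mathcal K(\theta)^\perp$.

For $\varphi=\theta$, (3.2) is the derivative of (3.1) with respect to $\beta$ in the direction $\beta'$. Differentiating $\rho_q=\psi_q(T)\beta$, in which the coefficients of $\psi_q$ also vary, gives
$$Q(\theta)\beta'\equiv\psi_q(T)\beta'\equiv\psi_q(1)\beta'\pmod{\operatorname{range}B(\theta)}.$$
So $Q(\theta)$ has rank $m^2-q$ and maps onto $\mathcal K(\theta)^\perp$. The same is then true of $Q(\varphi)$ for generic $\varphi$.

Choose such a real $\varphi$ within $\eta$ of $\varphi_0$. Choose $\beta'$ so that $\rho_q'$ is the orthogonal projection of $\sigma_0$ onto $\mathcal K(\theta)^\perp$. Take two steps of the cell iteration with parameter $\varphi$ from $\mathcal K(\theta)$ and $\rho_q'$. For $t=q+1,q+2$ write them as
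$$Z_t=[Z_{t-1}\,|\,M^{-1}\rho'_{t-1}],\qquad\rho_t'=\rho_{t-1}'-A(\varphi)Z_t\alpha_t',\qquad Z_t^T\rho_t'=0,\tag{3.3}$$
and set $\rho_t=0$. These two steps depend continuously on $\mathcal K(\theta)$, $\varphi$, and $\rho_q'$. By Lemma 3.2, if $\eta$ is small, then $\rho_q',\rho_{q+1}',\rho_{q+2}'$ are nonzero and $\operatorname{range}Z_{q+2}\in\mathcal N$.

*The right-hand sides.* Place the given subdomain at $s=0$ and let $L$ be its depth. Put
$$\ell=\lfloor L/k\rfloor,\qquad\delta=\gamma^{\ell/2}.$$
We write $\tilde O(a)$ for a quantity bounded by $Ce^{C'\eta L}a$, where $C'$ depends only on $m$, and $C$ may also depend on $\eta$ and the two waves. Neither constant depends on $L$, $n$, or $s$. Powers of $L$ are $\tilde O(1)$, and so are $\theta^{\pm s}$ and $\varphi^{\pm s}$ on $\Lambda_L$.

The number of estimates below depends only on $m$, and their exponents $C'$ do not depend on $\eta$. Since $\gamma$ was fixed first, we may take $\eta$ so small that every term $\tilde O(\delta)$ below tends to zero as $L\to\infty$.

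Let $b^0_s=\theta^s\beta+\delta\varphi^s\beta'$ on $\Lambda_L$, and $b_s^0=0$ elsewhere. Consider the open set of all $b$ with $\|A^{-1}(b-b^0)\|_A<\delta^2$. The box $\Lambda_L$ touches the Dirichlet boundary. By summing differences along a grid line, the entries in $\Lambda_L$ of any vector $v$ are bounded by $\sqrt{(2L+1)m}\,\|v\|_A$. Consequently $\|u\|_A=\tilde O(1)$. Since $\|x_t\|_A\le\|u\|_A$,
$$x_{t,s}=\tilde O(1)\qquad(s\in\Lambda_L).\tag{3.4}$$
No information about the search spaces outside $\Lambda_L$ is needed for this bound.

*The iteration follows the waves.* We claim that for $0\le t<k$ and large $L$,
$$r_{t,s}=\theta^s\rho_t+\delta\varphi^s\rho_t'+\tilde O(\delta^2)\qquad(s\in\Lambda_{(k-t)\ell}).\tag{3.5}$$
This holds for $t=0$. Let $t\ge1$, assume it for the earlier steps, and put $R=(k-t+1)\ell$. Divide $M^{-1}r_{j,s}$ by $\theta^s$ if $j<q$, and by $\delta\varphi^s$ if $j\ge q$. For $s\in\Lambda_R$ this shows that $V_t^s$ is the column space of a matrix
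$$Z^s=\begin{cases}Z_t+\delta\varphi^s\theta^{-s}Z_t'+\tilde O(\delta^2),&t\le q,\\ Z_t+\tilde O(\delta),&t>q.\end{cases}$$
For large $L$, the smallest singular value of $Z^s$ is bounded below, and $V_t^s$ is contained in a member of $\mathcal N$.

Define $\tilde x$ to be zero outside $\Lambda_R$, and on $\Lambda_R$ put
$$\tilde x_s=\begin{cases}Z^s(\theta^s\alpha_t+\delta\varphi^s\alpha_t'),&t\le q,\\ x_{t-1,s}+\delta\varphi^sZ^s\alpha_t',&t>q.\end{cases}$$
Then $\tilde x_s\in V_t^s$ and $\tilde x_s=\tilde O(1)$. Let $\tilde r=b-A\tilde x$. Expanding and using (3.1)–(3.3), we obtain on $\Lambda_{R-1}$
$$\tilde r_s=\theta^s\rho_t+\delta\varphi^s\rho_t'+\tilde O(\delta^2),\qquad(Z^s)^T\tilde r_s=\tilde O(\delta^2).$$

Put $y=x_t-\tilde x$, and let $\Pi_s$ project onto $V_t^s$. Since $r_{t,s}\perp V_t^s$, we have $\Pi_s(Ay)_s=\Pi_s\tilde r_s=\tilde O(\delta^2)$ on $\Lambda_{R-1}$. Lemma 3.3 with radius $R-1$, together with (3.4), gives
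$$y_s=\tilde O(\delta^2+\gamma^{\ell-2})=\tilde O(\delta^2)\qquad(|s|\le R-\ell+1).$$
As $r_t=\tilde r-Ay$, this proves (3.5).

At $s=0$ the residual is $\rho_t+\tilde O(\delta)$ for $t<q$, and $\delta(\rho_t'+\tilde O(\delta))$ for $q\le t<k$. All of these vectors are nonzero once $L$ exceeds a number that depends only on $m$. ∎

We can now prove the main result.

**THEOREM 3.5.** *For each $m\ge3$ there is $c=c(m)>0$ with the following property. For every $n$ divisible by $m$ and for generic $b$, full MPCG with exact solves on the $m\times m$ subdomains of the five-point Dirichlet problem satisfies*
$$\|e_{4m-3+j}\|_A\le(1-c)^j\|e_0\|_A,\qquad j=0,1,2,\dots.$$
*In particular, for $0<\varepsilon<1$, we have $\|e_t\|_A\le\varepsilon\|e_0\|_A$ after $O(\log(2/\varepsilon))$ steps, and $\|r_t\|\le\varepsilon\|b\|$ after $O(\log(n/\varepsilon))$ steps. The constants depend only on $m$.*

*Proof.* Call a subdomain deep if its depth is at least $L_0$. By Proposition 3.4 and Lemma 2.2, for generic $b$ all deep subdomains are active at steps $0,\dots,k-1$. Lemma 2.3 then gives $V_k^s=\mathcal H_s(b)\ni\mathbf 1$ for each of them.

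Let $t\ge k$. Let $\bar e$ equal the mean of $e_t$ on each deep subdomain and zero elsewhere, so that $\bar e\in V_t$. On a deep subdomain the discrete Poincaré inequality gives $\|e_{t,s}-\bar e_s\|^2\le m^2\mathcal D(e_{t,s})$. The other subdomains lie in four boundary strips of width at most $L_0m$. Summing differences along grid lines from the boundary shows that they contribute at most $2L_0^2m^2E_t$ to $\|e_t-\bar e\|^2$. Therefore
$$E_t=r_t^T(e_t-\bar e)\le\sqrt3\,L_0m\,\|r_t\|\sqrt{E_t}.$$

Changing signs on a checkerboard of subdomains transforms $A$ into $2H^{-1}-A$, so $A\preceq2H^{-1}$. Also $H\succeq I/8$. A line search along $Hr_t\in V_{t+1}$ now gives
$$E_t-E_{t+1}\ge\tfrac12\|r_t\|_H^2\ge\tfrac1{16}\|r_t\|^2\ge\frac{E_t}{48L_0^2m^2}.$$
This proves the rate. The residual bound follows because $A$ has condition number $O(n^2)$. ∎

### 3.4. Exceptional right-hand sides.

**PROPOSITION 3.6.** *There is an absolute constant $c'>0$ such that, for every $n=pm$, some $b\ne0$ gives $E_t\ge c'E_0$ for all $t\le p/4$.*

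*Proof.* We may assume $p\ge4$. Take
$$u(a,a')=\sinh\big(\alpha\min(a,n+1-a)\big)\sin\frac{\pi a'}{n+1},\qquad\cosh\alpha=2-\cos\frac{\pi}{n+1}.$$
Then $b=Au$ is supported on the middle one or two grid columns. The support of the iterate advances by at most one subdomain per step. For $t\le p/4$, therefore, $x_t$ vanishes on the columns $a\le n/4$, and $E_t$ is at least the energy of $u$ on those columns. This energy is positive. Since $(n+1)\alpha\to\pi$, both it and $E_0$ converge to positive Dirichlet integrals as $n\to\infty$. ∎

The same argument applies to PCG. Its iterates depend continuously on $b$ before termination, so PCG is slow on an open set of right-hand sides. The conclusion of Theorem 3.5 is thus false for PCG.

## 4. Arbitrary right-hand sides.

We return to a general SPD matrix. The results of this section hold for every $b$ and place no limit on the size of the subdomains.

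### 4.1. Defects of low rank.

**THEOREM 4.1.** *Suppose that $0\preceq\tilde H_s\preceq H_s$ and $\operatorname{rank}(H_s-\tilde H_s)\le k$ for every $s$, and that $\tilde H=\sum_s\tilde H_s$ is definite. Let $K=\lambda_{\max}(\tilde HA)/\lambda_{\min}(\tilde HA)$. Then MPCG with the preconditioners $H_s$ satisfies, for all $i\ge0$,*
$$\|e_{i+\tau}\|_A\le\tfrac12\|e_i\|_A,\qquad\tau=4(k+1)\lceil4\sqrt K\,\rceil .$$

*Proof.* Scale all the $H_s$ and $\tilde H_s$ by a common factor so that $\lambda_{\max}(\tilde HA)=1$. We first show that for any finite set of steps,
$$\Big\|\sum_tr_t\Big\|_{\tilde H}^2\le(2k+2)\sum_t\|r_t\|_{\tilde H}^2.\tag{4.1}$$
Fix $s$. By Lemma 2.1, at most $2k$ steps have $\|r_t\|_{H_s}^2>2\|r_t\|_{\tilde H_s}^2$. The sum over those steps satisfies $\|\sum r_t\|^2_{\tilde H_s}\le2k\sum\|r_t\|^2_{\tilde H_s}$. The sum over the other steps satisfies
$$\Big\|\sum r_t\Big\|^2_{\tilde H_s}\le\Big\|\sum r_t\Big\|^2_{H_s}=\sum\|r_t\|^2_{H_s}\le2\sum\|r_t\|^2_{\tilde H_s}.$$
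Combine the two bounds by the Cauchy–Schwarz inequality and sum over $s$ to get (4.1).

Consider a block of $\ell=4(k+1)$ steps $j,\dots,j+\ell-1$, with mean residual $\bar r$. By (4.1), $\ell\|\bar r\|_{\tilde H}^2\le\frac12\sum\|r_t\|_{\tilde H}^2$. Hence
$$\sum\|r_t\|^2_{\tilde H}\le2\sum\|r_t-\bar r\|^2_{\tilde H}\le2\sum\|r_t-r_j\|^2_{\tilde H}\le2\sum\|x_t-x_j\|_A^2\le2\ell(E_j-E_{j+\ell}).$$
Adding these inequalities over the blocks in $i,\dots,i+\tau-1$ and applying (4.1) again gives $\|\sum r_t\|_{\tilde H}^2\le\ell^2E_i$ for the sum over all $\tau$ steps. By (2.1),
$$\tau E_{i+\tau}\le\sum_tE_t=\Big(\sum_tr_t\Big)^Te_i\le\ell\sqrt{E_i}\,\|e_i\|_{\tilde H^{-1}}\le\ell\sqrt K\,E_i .$$
Since $\tau\ge4\ell\sqrt K$, the result follows. ∎

The algorithm does not need to know the $\tilde H_s$. The bound depends neither on $N$ nor on the size of $H_s-\tilde H_s$, and it applies after any positive reweighting of the $H_s$. Its order cannot be improved.

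**PROPOSITION 4.2.** *For every $k\ge0$ and every even $N$ there is a problem satisfying the hypotheses of Theorem 4.1 with $K\le10N^2$, for which $E_t\ge E_0/2$ whenever $t\le(k+1)N/2$.*

*Proof.* Let $A$ be the weighted Laplacian of a path made of $N$ consecutive blocks of $k+1$ nodes, with the last node joined to a Dirichlet node. Give the edges inside the blocks weight $k$ and all other edges weight 1. Let $H_s$ be the coordinate projector onto block $s$, and let $b$ be the first unit vector.

Then $E_0$ is the total resistance of the path, which is at most $2N$. The iterate $x_t$ is supported on the first $t$ nodes. Thus $E_0-E_t=\|x_t\|_A^2=b^Tx_t$ is at most the resistance between nodes 1 and $t+1$. For $t\le(k+1)N/2$ this resistance is at most $E_0/2$.

Let $\tilde H_s$ apply $A_s^{-1}$ on block $s$. After multiplying $H_s$ by $\|A_s^{-1}\|$, the difference $H_s-\tilde H_s$ is semidefinite of rank at most $k$. Alternating signs by block gives $A\preceq2\tilde H^{-1}$. Each squared entry of a vector $v$ is at most $2N\|v\|_A^2$, and $\|v\|^2_{\tilde H^{-1}}$ is at most $\|v\|_A^2$ plus the sum of the squares at the $2N$ block ends. So $\tilde H^{-1}\preceq5N^2A$, and $K\le10N^2$. ∎

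### 4.2. Comparison with two-level methods.

Proposition 3.6 shows that MPCG cannot always match a two-level method. In that example the residual occupies a small, moving part of the domain. To measure this effect, define
$$\nu_t=\frac{\|r_t\|_H^2}{N\max_s\|r_t\|_{H_s}^2}\in[1/N,1].$$
This number is available during the iteration, and it equals 1 when the residual is evenly spread. For $0<\varepsilon<1$, let $t_\varepsilon$ be the first step with $\|e_t\|_A\le\varepsilon\|e_0\|_A$. We bound $\sum_{t<t_\varepsilon}\nu_t$, which is the iteration count times the average of $\nu_t$.

The first result concerns small eigenvalues. Its hypothesis (4.2) is the strong approximation property of multigrid theory.

**THEOREM 4.3.** *Let the $H_s$ be solves on disjoint subdomains with arbitrary SPD matrices $M_s$, scaled so that the spectrum of $HA$ lies in $[1/\kappa,1]$. Suppose that there are spaces $Y_s$ of dimension at most $k$, supported on $\Omega_s$, and a number $K\ge1$ such that*
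$$\|w\|_{H^{-1}}^2\le K\|w\|_A^2\quad\text{for all $w$ that are $A$-orthogonal to }Y=\textstyle\bigoplus_sY_s.\tag{4.2}$$
*Then*
$$\sum_{t<t_\varepsilon}\nu_t\le20Kk\log(1+\kappa^2)+8K\log(\kappa/\varepsilon^2)+1 .$$

*Proof.* Change variables in each subdomain so that $H=I$. Let $P$ be the $A$-orthogonal projector onto $Y$, and define a Hilbert norm by
$$\|v\|_*^2=\|v-Pv\|_A^2+\kappa^{-1}\|Pv\|_A^2 .$$
Let $\Psi_t$ be the squared distance from $u$ to $V_t$ in this norm. It is nonincreasing, and $E_t/\kappa\le\Psi_t\le E_t$. By (4.2),
$$\|e_t-Pe_t\|_A^2=r_t^T(e_t-Pe_t)\le\sqrt K\,\|r_t\|\,\|e_t-Pe_t\|_A .$$
Hence
$$\Psi_t\le\|e_t\|_*^2\le(K+1)\|r_t\|^2\le2K\|r_t\|^2.\tag{4.3}$$

Let $\Pi_t$ be the orthogonal projector onto $V_t$, and let the columns of $\Phi_s$ be an orthonormal basis of $Y_s$. Put
$$G_{s,t}=\Phi_s^T(I-\Pi_t)\Phi_s+\kappa^{-2}I,\qquad a_{s,t}=\frac{\Phi_s^Tr_t}{\|r_{t,s}\|},\qquad g_{s,t}=a_{s,t}^TG_{s,t}^{-1}a_{s,t},$$
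with $a_{s,t}=0$ if $s$ is inactive. Then $G_{s,t+1}=G_{s,t}-a_{s,t}a_{s,t}^T$, so $\det G_{s,t+1}=(1-g_{s,t})\det G_{s,t}$. All eigenvalues of these matrices lie in $[\kappa^{-2},1+\kappa^{-2}]$. Therefore
$$\sum_tg_{s,t}\le k\log(1+\kappa^2).$$

Call step $t$ exceptional if $\sum_sg_{s,t}\|r_{t,s}\|^2>\|r_t\|^2/(20K)$, and regular otherwise. At an exceptional step, $N\nu_t\le20K\sum_sg_{s,t}$. So the exceptional steps contribute at most $20Kk\log(1+\kappa^2)$ to $\sum\nu_t$.

Let $t<t_\varepsilon$ be regular. Let $w\in V_{t+1}$ be $r_t$ minus its $*$-orthogonal projection onto $V_t$, and let $y=Pw$. Then $\|w\|_*\le\|r_t\|$. It follows that $\|w-y\|\le\sqrt K\|r_t\|$ by (4.2), and that $\|y\|\le\kappa\|r_t\|$. Since $(I-\Pi_t)w=r_t$,
$$\|(I-\Pi_t)y\|^2+\kappa^{-2}\|y\|^2\le\big((1+\sqrt K)^2+1\big)\|r_t\|^2\le5K\|r_t\|^2 .$$
The left side is the sum over $s$ of the quadratic forms $G_{s,t}$ at the coordinates of $y$. The Cauchy–Schwarz inequality gives
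$$|r_t^Ty|\le\Big(\sum_sg_{s,t}\|r_{t,s}\|^2\Big)^{1/2}\sqrt{5K}\,\|r_t\|\le\tfrac12\|r_t\|^2 .$$
Thus
$$\langle u,w\rangle_*=\langle e_t,w\rangle_*=\|r_t\|^2-(1-\kappa^{-1})\,r_t^Ty\ge\tfrac12\|r_t\|^2 .$$
By (4.3),
$$\Psi_t-\Psi_{t+1}\ge\frac{\langle u,w\rangle_*^2}{\|w\|_*^2}\ge\frac{\|r_t\|^2}4\ge\frac{\Psi_t}{8K}.$$
After $j$ regular steps, $E_t\le\kappa e^{-j/(8K)}E_0$. So at most $8K\log(\kappa/\varepsilon^2)+1$ regular steps precede $t_\varepsilon$, and each has $\nu_t\le1$. ∎

The second result concerns large eigenvalues, as they occur in substructuring. The ranges of the preconditioners may overlap. In contrast to Theorem 4.1, no lower bound on $\tilde H$ is required.

**THEOREM 4.4.** *Suppose that $\lambda_{\min}(HA)\ge1$. Let $0\preceq\tilde H_s\preceq H_s$ with $\operatorname{rank}(H_s-\tilde H_s)\le k$, and suppose that $\tilde H=\sum_s\tilde H_s$ satisfies $\lambda_{\max}(\tilde HA)\le K$, where $K\ge1$. Then*
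$$\sum_{t<t_\varepsilon}\nu_t\le4k+\sqrt{K/2}\,\log(2K/\varepsilon^4)+1 .$$

*Proof.* Put $g_{s,t}=\|r_t\|^2_{H_s-\tilde H_s}/\|r_t\|^2_{H_s}$. Call step $t$ exceptional if
$$\sum_s(g_{s,t}+g_{s,t+1})\|r_t\|_{H_s}^2>\tfrac12\|r_t\|_H^2 .$$
At such a step $N\nu_t\le2\sum_s(g_{s,t}+g_{s,t+1})$. By Lemma 2.1 these steps contribute at most $4k$ to $\sum\nu_t$.

By (2.1) and the Cauchy–Schwarz inequality,
$$\|r_t-r_{t+1}\|^2_{\tilde H_s}\ge(1-g_{s,t}-g_{s,t+1})\big(\|r_t\|^2_{H_s}+\|r_{t+1}\|^2_{H_s}\big).$$
The left side is nonnegative, so the inequality remains true without the term $\|r_{t+1}\|^2_{H_s}$. At a regular (nonexceptional) step, summation over $s$ gives
$$K(E_t-E_{t+1})\ge\|r_t-r_{t+1}\|_{\tilde H}^2\ge\tfrac12\|r_t\|_H^2 .$$

Let $W_t=\min_{v\in V_t}\|u-v\|_{H^{-1}}^2$, so that $W_t\le E_t$. The vector $Hr_t\in V_{t+1}$ is $H^{-1}$-orthogonal to $V_t$, and $u^Tr_t=E_t$. Hence $W_t-W_{t+1}\ge E_t^2/\|r_t\|_H^2$. At a regular step, therefore,
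$$(E_t-E_{t+1})(W_t-W_{t+1})\ge E_t^2/(2K).$$
This implies $E_t\le2KW_t$. It also shows that the relative decreases of $E_t$ and $W_t$ have product at least $1/(2K)$, and hence sum at least $\sqrt{2/K}$. At a regular step preceded by $j$ other regular steps we obtain
$$E_t^2\le2KE_tW_t\le2Ke^{-j\sqrt{2/K}}E_0^2 .$$
For $t<t_\varepsilon$ this forces $j\le\sqrt{K/2}\log(2K/\varepsilon^4)$. ∎

## 5. Examples.

We apply the results to three settings. No new computations are reported.

### 5.1. The experiment of Bridson and Greif.

The counts 19, 22, and 24 in [3, Table 4.2] were obtained with subdomains of size approximately $8\times8$. For $m=8$ we have $4m-3=29$. With generic data and generic interface shifts, Theorem 2.4 gives the exact solution within 29 steps on every grid. Without shifts, the proof of Theorem 3.5 shows that for generic $b$ a coarse space is in place by step 29. The reported counts are consistent with a slow approach to this threshold.

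### 5.2. Inexact subdomain solves.

Consider an additive Schwarz method, possibly with overlap and a coarse solve, that has condition number $\kappa_0$ when the local matrices $A_s$ are inverted exactly. Replace each $A_s$ by an SPD matrix $M_s$. Suppose that the eigenvalues of $M_s^{-1}A_s$ lie in $[1,\omega]$, except for at most $k$ larger ones. Lowering these to $\omega$ gives matrices $\tilde H_s$ with $K\le\omega\kappa_0$. By Theorem 4.1, MPCG halves the error every $O((k+1)\sqrt{\omega\kappa_0})$ steps, for every right-hand side.

For an example with no coarse solve, discretize the Dirichlet Laplacian on a convex polygon or polyhedron by linear elements. Let the mesh be quasi-uniform of size $h$, and let it refine a quasi-uniform mesh of size $mh$. Assign each node to one coarse element that contains it. Let the $M_s$ be uniformly spectrally equivalent to the $A_s$, and let $Y_s$ consist of the affine functions on $\Omega_s$.

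Then $Y$ contains the coarse finite element space. For $w$ that is $A$-orthogonal to $Y$, the Aubin–Nitsche estimate and the trace inequality [17] give
$$\|w\|_{L^2}\le Cmh\|w\|_A,\qquad\|w\|^2_{H^{-1}}\le Cm\big(\|w\|_A^2+(mh)^{-2}\|w\|_{L^2}^2\big).$$
Thus (4.2) holds with $K=O(m)$ and $k\le4$, and $\kappa=O(h^{-2})$. Theorem 4.3 yields
$$\sum_{t<t_\varepsilon}\nu_t=O\Big(m\log\frac1{h\varepsilon}\Big).$$
By comparison, counting local dimensions gives only $O(m^2)$ in two dimensions and $O(m^3)$ in three when the solves are inexact.

### 5.3. Neumann–Neumann preconditioners.

Let $A=\sum_sR_s^TS_sR_s$, with restriction matrices $R_s$ and SPD local Schur complements $S_s$. Let $H_s=R_s^T\Theta_sS_s^{-1}\Theta_sR_s$, where the diagonal weights satisfy $\sum_sR_s^T\Theta_sR_s=I$. Then $\lambda_{\min}(HA)\ge1$ [17].

Suppose that each $H_sA$ has at most $k$ eigenvalues above $\omega\ge1$. These are the modes that a spectral coarse space would collect [16]. Suppose also that the subdomains can be colored with $N_c$ colors so that preconditioners of the same color have $A$-orthogonal ranges. Lowering the large eigenvalues to $\omega$ gives $K=N_c\omega$ in Theorem 4.4. The resulting bound on $\sum\nu_t$ is independent of $N$ and of the size of the large eigenvalues, and MPCG solves no eigenproblem to attain it.

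## 6. Conclusions.

For the five-point Dirichlet problem with equal square subdomains of fixed side $m\ge3$, full MPCG is scalable for almost every right-hand side, though not for all. Its search space comes to contain a coarse space after a fixed number of steps. For general SPD systems, the separate orthogonality relations of the preconditioners let MPCG handle a low-rank excess in all of them at once.

The results have limitations. They count iterations in exact arithmetic, and step $t$ minimizes over a space of dimension up to $tN$. The constant $c(m)$ is not explicit, and Theorem 3.5 does not decide whether a particular right-hand side, such as the vector of ones, is generic. Near an exceptional right-hand side the mechanism depends on very small local residuals, which rounding errors may destroy. Theorems 4.3 and 4.4 give iteration counts comparable to those of two-level methods only when the average of $\nu_t$ is not small.

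A lower bound on that average for random right-hand sides would give a quantitative scalability theorem for large subdomains. The behavior of truncated MPCG, about which [3] makes a further conjecture, also remains open.

## REFERENCES

[1] O. AXELSSON AND G. LINDSKOG, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986), pp. 499–523.

[2] A. BRANDT, *Multi-level adaptive solutions to boundary-value problems*, Math. Comp., 31 (1977), pp. 333–390.

[3] R. BRIDSON AND C. GREIF, *A multipreconditioned conjugate gradient algorithm*, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 1056–1068.

[4] A. BUHR, *Exponential convergence of online enrichment in localized reduced basis methods*, arXiv:1710.02104, 2017.

[5] T. CHEN, C. HUBER, E. LIN, AND H. ZAID, *Preconditioning without a preconditioner using randomized block Krylov subspace methods*, arXiv:2501.18717, 2025.

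[6] E. T. CHUNG, Y. EFENDIEV, AND W. T. LEUNG, *Residual-driven online generalized multiscale finite element methods*, J. Comput. Phys., 302 (2015), pp. 176–190.

[7] G. CIARAMELLA AND M. J. GANDER, *Analysis of the parallel Schwarz method for growing chains of fixed-sized subdomains: Part I*, SIAM J. Numer. Anal., 55 (2017), pp. 1330–1356.

[8] S. DEMKO, W. F. MOSS, AND P. W. SMITH, *Decay rates for inverses of band matrices*, Math. Comp., 43 (1984), pp. 491–499.

[9] M. J. GANDER AND S. RAVE, *Localized reduced basis additive Schwarz methods*, arXiv:2103.10884, 2021.

[10] P. GOSSELET, D. RIXEN, F.-X. ROUX, AND N. SPILLANE, *Simultaneous FETI and block FETI: Robust domain decomposition with multiple search directions*, Internat. J. Numer. Methods Engrg., 104 (2015), pp. 905–927.

[11] C. GREIF, T. REES, AND D. B. SZYLD, *GMRES with multiple preconditioners*, SeMA J., 74 (2017), pp. 213–231.

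[12] L. GRIGORI, S. MOUFAWAD, AND F. NATAF, *Enlarged Krylov subspace conjugate gradient methods for reducing communication*, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 744–773.

[13] T. L. LAI AND C. Z. WEI, *Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems*, Ann. Statist., 10 (1982), pp. 154–166.

[14] A. S. NEMIROVSKY AND D. B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[15] N. SPILLANE, *An adaptive multipreconditioned conjugate gradient algorithm*, SIAM J. Sci. Comput., 38 (2016), pp. A1896–A1918.

[16] N. SPILLANE AND D. J. RIXEN, *Automatic spectral coarse spaces for robust finite element tearing and interconnecting and balanced domain decomposition algorithms*, Internat. J. Numer. Methods Engrg., 95 (2013), pp. 953–990.

[17] A. TOSELLI AND O. WIDLUND, *Domain Decomposition Methods: Algorithms and Theory*, Springer, Berlin, 2005.
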